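\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\renewcommand\bibsection{\section*{\refname}}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\keywordname\enspace\ignorespaces#1}
\newtheorem{rcond}{Regularity Conditions}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar\partial}

\begin{document}
\title{Gaussian limits for inferential models: how far the possibilistic Bernstein--von Mises theorem can be improved}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of the possibilistic Bernstein--von Mises theorem}
\institute{}
\maketitle

\begin{abstract}
The possibilistic Bernstein--von Mises theorem shows that an exactly valid inferential model (IM) can be approximately Gaussian, with the Cram\'er--Rao covariance. How good can the approximation be if any valid IM may be used? In regular iid parametric models, we show that every error of the form $e^{-o(n)}$ is attainable. An exactly Gaussian contour, allowed to be vacuous with vanishing probability, is attainable if and only if its limiting precision gives a quadratic minorant of the Kullback--Leibler divergence. A truncated version of this condition characterizes exponential rates. We then optimize over all smooth parametrizations. A regular scalar exponential family has a valid, efficient and exactly Gaussian IM if and only if the cube root of its variance function is concave. For the normal model with unknown mean and variance, the best worst-case efficiency of a valid, exactly Gaussian IM is $1/2$. In simple logistic regression with three or more doses, no valid and efficient IM is Gaussian up to an exponentially small error.

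\keywords{Asymptotics; efficiency; Kullback--Leibler divergence; reparametrization; validity}
\end{abstract}

\section{Introduction}
\label{S:intro}

\citet{anscombe} showed that a likelihood which is far from normal on one scale can be nearly normal on another. How nearly normal an inference can be made is also a natural question for inferential models (IMs), which replace a posterior distribution by a possibility measure that is calibrated at every level and every sample size \citep{imbasics,partial2}. \citet{mw2024,mw2025} established that the likelihood-based IM merges with a Gaussian possibility measure whose covariance is the Cram\'er--Rao bound. So three desirable properties are nearly compatible: exact validity, Gaussian shape and efficiency. The Gaussian shape has practical value, since the exact contour generally requires simulation while the Gaussian one is available in closed form.

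That theorem gives no rate, however, and it concerns one particular IM. This paper determines how far it can be improved when every valid IM is allowed. Under Cram\'er-type conditions and a uniform law of large numbers, any subexponential rate is compatible with efficiency. Exponential rates and exact Gaussian shape are governed by a different information bound, which we show to be sharp (Theorem~\ref{thm:main}). The bound depends on the parametrization, and the harder problem is to find what the best parametrization can do. We answer this for regular scalar exponential families, where full efficiency is possible under an explicit concavity condition (Theorem~\ref{thm:scalar}). For the normal model with unknown mean and variance, exact Gaussian shape costs a factor of two in worst-case precision, and no smooth reparametrization reduces the cost (Theorem~\ref{thm:normal}). For logistic regression with at least three doses, one of Martin and Williams's two examples, no smooth reparametrization permits efficiency at an exponential rate (Theorem~\ref{thm:logit}).

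The closest work on IMs is that of \citet{cella}, who inflate the Gaussian covariance to match the exact contour at one chosen level. Our results concern a single Gaussian contour that must work at all levels. \citet{kimzhai} show by example that ellipsoidal approximations can distort plausibilities, and \citet{raner1,raner2} studies finite-sample efficiency through risk criteria, without a Gaussian constraint. Several of our ingredients are classical. The necessity half of Theorem~\ref{thm:main} is the change of measure behind Stein's lemma and Bahadur's bound \citep{bahadur}. The demand for Gaussian tails at many levels at once also appears in \citet{devroye}. Removing third derivatives of the log-likelihood by reparametrization goes back to \citet{anscombe} and \citet{sprott}, and its geometry is studied by \citet{hougaard}, \citet{kass} and \citet{kassslate}. To our knowledge, the attainability half of Theorem~\ref{thm:main}, the concavity criterion and the two multiparameter impossibility results are new.

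\section{Background}

\subsection{Possibility theory}

A possibility contour on a set $\TT$ is a function $\pi:\TT\to[0,1]$ with supremum 1. It assigns possibility $\sup_{\theta\in H}\pi(\theta)$ to a hypothesis $H$ \citep{duboisprade}. Let $\TT\subseteq\RR^d$ be open, write $\|v\|_Q^2=v^\top Qv$, and let $G_d(t)=\prob(\chi^2_d\ge t)$. The Gaussian contour with center $m\in\TT$ and precision matrix $Q\succeq0$ is
\[ \gamma_{m,Q}(\theta)=G_d(\|\theta-m\|_Q^2). \]
For $Q\succ0$, this is the probability-to-possibility transform of $\nm_d(m,Q^{-1})$. For $Q=0$ it is the vacuous contour, identically 1. We will often use the fact that $\log G_d(t)\sim-t/2$ as $t\to\infty$.

\subsection{Inferential models}

Let $X^n=(X_1,\ldots,X_n)$ be iid from $\prob_\Theta$, where $\Theta\in\TT$ is unknown. Write $L_n$ for the likelihood, $\ell_n=\log L_n$, $\hat\theta$ for the maximum likelihood estimator, $I_\theta$ for the Fisher information in one observation, and
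\[ K(\Theta,\theta)=\E_\Theta\log\{p_\Theta(X_1)/p_\theta(X_1)\} \]
for the Kullback--Leibler divergence. An IM assigns a contour $\pi_{x^n}$ to every sample, measurably. It is {\em valid} if
\begin{equation}
\label{eq:valid}
\prob_\theta\{\pi_{X^n}(\theta)\le\alpha\}\le\alpha\quad\text{for all $\theta\in\TT$, $\alpha\in[0,1]$ and $n\ge1$}.
\end{equation}
The IM of \citet{mw2024} takes $\pi_{x^n}(\theta)$ to be the exact p-value of the likelihood ratio test of $\theta$. Here we require only \eqref{eq:valid}.

\begin{definition}
Let $S_\theta$, $\theta\in\TT$, be positive definite matrices. An IM has {\em Gaussian limit $S$ with error $\delta_n$} if there are statistics $m_n$ and $Q_n$ such that, for every $\Theta$, we have $m_n\to\Theta$ and $Q_n/n\to S_\Theta$ in $\prob_\Theta$-probability, and
\[ \prob_\Theta\Bigl\{\sup_{\theta\in\TT}|\pi_{X^n}(\theta)-\gamma_{m_n,Q_n}(\theta)|\le\delta_n\Bigr\}\to1. \]
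It has {\em exponent} $r\in(0,\infty]$ if this holds with $-n^{-1}\log\delta_n\to r$. It is {\em exactly Gaussian} if $\pi_{x^n}=\gamma_{m_n,Q_n}$ for all data, in which case it has exponent $\infty$. It is {\em efficient} if $S=I$.
\end{definition}

The Gaussian approximation is thus free to use any consistent center and any consistent estimate of its limiting precision. The lower bounds below hold despite this freedom.

\section{Limits of the possibilistic Bernstein--von Mises theorem}

\subsection{Preview}
\label{SS:preview}

Validity, efficiency and exact Gaussian shape can coexist outside the normal location model. We use the one-dimensional case of the contraction theorem of \citet{caffarelli}: if $Y$ has density $e^{-U}$ on an interval, with $U''\ge a>0$, then the increasing map carrying $\nm(0,1)$ to the law of $Y$ is $a^{-1/2}$-Lipschitz. That map sends 0 to the median of $Y$, so
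\begin{equation}
\label{eq:caff}
a\{Y-\operatorname{median}(Y)\}^2\ \text{ is stochastically no larger than }\ \chi^2_1.
\end{equation}

Let the data be exponential with rate $\theta^3$, the scale suggested by \citet{wilson}. The pivot $Y=\theta(\sum_iX_i)^{1/3}$ has density proportional to $y^{3n-1}e^{-y^3}$. By the arithmetic--geometric mean inequality,
\[ U''(y)=(3n-1)y^{-2}+3y+3y\ge9(n-\tfrac13)^{1/3}. \]
If $c_n$ is the median of $Y$, then \eqref{eq:caff} shows that
\[ \pi_{x^n}(\theta)=G_1\Bigl[9(n-\tfrac13)^{1/3}\bigl\{\theta\,(\textstyle\sum_ix_i)^{1/3}-c_n\bigr\}^2\Bigr] \]
is valid for every $n$. It is exactly Gaussian, and $Q_n/n\to9/\Theta^2=I_\Theta$.

Now parametrize the same model by its mean. A Gaussian contour with precision of order $n$ assigns a distant $\theta$ a possibility of about $e^{-cn\theta^2}$. But $K(\Theta,\theta)$ grows only like $\log\theta$, so the data do not contain that much evidence against $\theta$, and validity fails. The main result says that this is the only obstruction.

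\subsection{Main result}

The following conditions are needed only for the constructions.

\begin{rcond}
The densities $p_\theta$ are positive on a common sample space, and $\theta\mapsto\log p_\theta(x)$ is three times continuously differentiable. For every compact $C\subset\TT$:
\begin{enumerate}
\item The derivatives of $\log p_\theta(x)$ of orders 1 to 3 are bounded, for $\theta\in C$, by a function $M(x)$ with $\sup_{\theta\in C}\E_\theta M^3<\infty$.
\item The score has mean zero. Its covariance $I_\theta$ equals the expected negative Hessian of $\log p_\theta$, and is continuous and positive definite.
\item $K$ is finite. For each $\delta>0$, it is bounded away from zero over $\Theta\in C$ and $|\theta-\Theta|\ge\delta$, and, uniformly in $\Theta\in C$,
\[ \sup_{|\theta-\Theta|\ge\delta}\Bigl|\frac{\ell_n(\Theta)-\ell_n(\theta)}{nK(\Theta,\theta)}-1\Bigr|\to0\quad\text{in $\prob_\Theta$-probability}. \]
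\end{enumerate}
\end{rcond}

A {\em smooth parametrization} is a $C^\infty$ diffeomorphism of $\TT$ onto an open subset of $\RR^d$. The conditions hold for every regular minimal exponential family in every smooth parametrization. To see Condition~3, let $\eta$ be the natural parameter and $\bar T$ the average sufficient statistic. Then
\[ n^{-1}\{\ell_n(\Theta)-\ell_n(\theta)\}-K(\Theta,\theta)=(\bar T-\E_\Theta\bar T)^\top(\eta_\Theta-\eta_\theta), \]
while convexity gives $K(\Theta,\theta)\ge c|\eta_\Theta-\eta_\theta|$ on the set in question.

\begin{theorem}
\label{thm:main}
Let $r\in(0,\infty]$.
\begin{enumerate}
\item[(a)] In any iid model, if a valid IM has Gaussian limit $S$ with exponent $r$, then
\begin{equation}
\label{eq:bound}
\min\bigl\{r,\tfrac12\|\theta-\Theta\|^2_{S_\Theta}\bigr\}\le K(\Theta,\theta)\quad\text{for all $\Theta,\theta\in\TT$}.
\end{equation}
\item[(b)] Under the regularity conditions, if $S$ is continuous, positive definite and satisfies \eqref{eq:bound}, then some valid IM has Gaussian limit $S$ with exponent $r$. If $r=\infty$, it can be taken to be exactly Gaussian.
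\item[(c)] Under the regularity conditions, for every sequence $\delta_n=e^{-o(n)}$, some valid IM is efficient with error $\delta_n$.
\end{enumerate}
The IMs in (b) and (c) are nonrandomized. They are centered at $\hat\theta$, except on an event of vanishing $\prob_\Theta$-probability where they are vacuous.
\end{theorem}

All proofs are in the appendix. Near $\theta=\Theta$, \eqref{eq:bound} gives the Cram\'er--Rao bound $S_\Theta\preceq I_\Theta$. To attain that bound with any positive exponent, the cubic term of $K(\Theta,\cdot)$ at $\Theta$ must vanish. When it does not, parts (a) and (c) give a complete answer: an efficient IM can have any subexponential rate and no exponential rate.

Why allow a vacuous output? On a finite sample space it cannot be avoided. If $Q_n\succ0$ for all data and $\theta$ is none of the finitely many centers, then $\max_{x^n}\gamma_{m_n,Q_n}(\theta)<1$, and \eqref{eq:valid} fails for $\alpha$ near 1. The explicit IMs in Section~\ref{SS:preview} and Example~\ref{ex:normal} do not need this device.

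\subsection{The best parametrization}

Validity and efficiency do not depend on the parametrization, but Gaussian shape does. Can a good choice always remove the loss in \eqref{eq:bound}? For scalar exponential families there is an all-or-nothing answer.

\begin{theorem}
\label{thm:scalar}
For a regular one-parameter exponential family with mean $\mu$ and variance function $V(\mu)$, the following are equivalent.
\begin{enumerate}
\item[(i)] In some smooth parametrization, a valid, efficient IM has a positive exponent.
\item[(ii)] In some smooth parametrization, a valid, efficient IM is exactly Gaussian.
\item[(iii)] $V^{1/3}$ is concave.
\end{enumerate}
The parametrization is necessarily Anscombe's, $\theta=\int V(\mu)^{-2/3}\,d\mu$, up to an affine map.
\end{theorem}

The binomial, Poisson, negative binomial, gamma and inverse Gaussian families satisfy (iii). The hyperbolic secant family, with $V(\mu)=1+\mu^2$, does not.

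With two parameters, the loss can be unavoidable in the most familiar models. Define the worst-case efficiency of a Gaussian limit by
\[ \kappa(S)=\inf_{\Theta\in\TT}\ \inf_{v\ne0}\ \frac{v^\top S_\Theta v}{v^\top I_\Theta v}. \]

\begin{theorem}
\label{thm:normal}
Consider the location--scale model with densities $\sigma^{-1}f\{(x-\mu)/\sigma\}$, $\mu\in\RR$, $\sigma>0$, in any smooth parametrization. Let a valid IM have Gaussian limit $S$ with exponent $\infty$.
\begin{enumerate}
\item[(a)] If $f$ is the standard normal density, then $\kappa(S)\le1/2$. Equality is attained by an exactly Gaussian IM for $(\mu/\sigma,1/\sigma)$.
\item[(b)] Suppose that $f$ is smooth, positive and bounded, and that the Fisher information is finite and positive definite. If $-\log f(x)\le A(1+|x|^p)$ and $\int|x|^pf(x)\,dx<\infty$ for some $A$ and some $0<p<2$, then $\kappa(S)=0$.
\end{enumerate}
\end{theorem}

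Part (b) covers the logistic, Student and Cauchy families. The proof compares two growth rates. The Fisher geometry of the model is hyperbolic, so a parametrization must expand at a certain rate as $\sigma\to0$ in order to fit it into the plane. An efficiency above $1/2$ forces the expansion to be too slow.

The last result is local, and so it rules out every exponential rate. In simple logistic regression, let each observation $X_i$ consist of the binary responses of $w_j\ge1$ subjects at dose $u_j$, for distinct doses $u_1,\ldots,u_J$. The log-odds at dose $u_j$ are $\eta_1+\eta_2u_j$, with $\eta\in\RR^2$.

\begin{theorem}
\label{thm:logit}
If $J=2$, some smooth parametrization admits a valid, efficient and exactly Gaussian IM. If $J\ge3$, no smooth parametrization admits a valid, efficient IM with a positive exponent.
\end{theorem}

\section{Illustrations}

\begin{example}
\label{ex:bern}
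{\em Bernoulli and multinomial data}. Let $\theta$ be the success probability. Taking $\Theta=0.1$ and $\theta=0.75$ in \eqref{eq:bound} shows that a valid, exactly Gaussian IM has $S_\Theta/I_\Theta<0.41$ at $\Theta=0.1$. On the log-odds scale $K$ grows linearly, so no positive $S$ is possible. On the scale $\int_0^\theta\{t(1-t)\}^{-2/3}dt$, Theorem~\ref{thm:scalar} gives full efficiency.

The same holds for a multinomial with any number of categories. Let $q_j$ be the conditional probability of category $j$ given that no earlier category occurs. Then
\[ K(q,q')=\sum_j\Bigl\{\prod_{i<j}(1-q_i)\Bigr\}K_{\rm Ber}(q_j,q_j'), \]
and the Fisher information is diagonal with the same weights. Putting each $q_j$ on Anscombe's scale gives \eqref{eq:bound} with $S=I$ and $r=\infty$. The Fisher metric of a multinomial with three or more categories is curved, so curvature alone cannot explain Theorems~\ref{thm:normal} and~\ref{thm:logit}.
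\end{example}

\begin{example}
{\em Logistic regression}. The chloracetic acid experiment in \citet[][Example~2]{mw2024} has $J=12$ doses, and its Gaussian approximation is drawn for the regression coefficients. In those coordinates $K(\Theta,\theta)=O(|\theta|)$ as $|\theta|\to\infty$. Hence, as the design is replicated, no inflation of the covariance by a fixed factor makes the approximation valid. By Theorem~\ref{thm:logit}, no smooth change of coordinates makes it both valid and efficient. By Theorem~\ref{thm:main}(c), there is nevertheless a valid, efficient IM whose distance from a Gaussian contour vanishes faster than any power of $n$.
\end{example}

\begin{example}
\label{ex:normal}
{\em Normal mean and variance}. Take $\theta=(\mu/\sigma,1/\sigma)$, the parametrization of \citet{olsen}. For $n\ge2$, let $s^2=\sum_i(x_i-\bar x)^2$, let $c_n$ be the median of the $\chi_{n-1}$ distribution, and set
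\[ \pi_{x^n}(\theta)=G_2\bigl\{n(\theta_2\bar x-\theta_1)^2+(\theta_2s-c_n)^2\bigr\}. \]
(Take the vacuous contour if $n=1$ or $s=0$.) This is exactly Gaussian in $\theta$. Under $\prob_\theta$, the two terms are independent and the first is $\chi^2_1$. The density of $\theta_2s$ is proportional to $y^{n-2}e^{-y^2/2}$, so \eqref{eq:caff} applies to the second with $a=1$. Therefore the IM is valid. Its limiting precision is the quadratic form
\[ (d\theta_1-\mu\,d\theta_2)^2+\sigma^2d\theta_2^2=(d\mu^2+d\sigma^2)/\sigma^2, \]
whereas the Fisher metric is $(d\mu^2+2\,d\sigma^2)/\sigma^2$. Thus $\kappa(S)=1/2$, which is optimal by Theorem~\ref{thm:normal}.
\end{example}

\section{Conclusion}

In regular models, the possibilistic Bernstein--von Mises theorem can be sharpened to any subexponential rate by changing the IM. Beyond that point, the attainable precisions are described by \eqref{eq:bound}, and the best parametrization can give full efficiency, half of it, or no uniform efficiency at all. These lower bounds use validity at all levels, including exponentially small ones. They do not restrict methods that are calibrated at one fixed level. We have not determined the best worst-case efficiency for logistic regression, or classified the multiparameter models in which it equals one.

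\appendix

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Part (a)}

Fix $\theta\ne\Theta$ and a positive $c$ smaller than the left side of \eqref{eq:bound}. Let $A_n=\{\pi_{X^n}(\theta)\le e^{-nc}\}$. Since $-n^{-1}\log\gamma_{m_n,Q_n}(\theta)\to\frac12\|\theta-\Theta\|^2_{S_\Theta}$ in probability and $\delta_n=o(e^{-nc})$, we have $\prob_\Theta(A_n)\to1$. Validity gives $\prob_\theta(A_n)\le e^{-nc}$. The data-processing inequality, applied to the indicator of $A_n$, gives
\[ nK(\Theta,\theta)\ge nc\,\prob_\Theta(A_n)-\log2. \]
Hence $K(\Theta,\theta)\ge c$. \qed

\subsection{Parts (b) and (c)}

Conditions 1 and 2 give, uniformly for $\Theta$ in compact sets,
\begin{equation}
\label{eq:taylor}
K(\Theta,\theta)=\tfrac12\|\theta-\Theta\|^2_{I_\Theta}+O(|\theta-\Theta|^3)\quad\text{as }\theta\to\Theta.
\end{equation}
Write $q(\Theta,\theta)$ for the left side of \eqref{eq:bound}.

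\begin{lemma}
\label{lem:block}
Let $C\subset\TT$ be compact, let $C_0$ be a compact subset of its interior, and let $0<\eps<1/4$. Suppose that $S$ is continuous and positive definite, and that \eqref{eq:bound} holds for $\Theta\in C$ and all $\theta$. For all large $n$ there is an event $E_n^*$, with $\inf_{\Theta\in C_0}\prob_\Theta(E_n^*)\ge1-2\eps$, such that the contour equal to
\[ G_d\{2(1-3\eps)\,n\,q(\hat\theta,\theta)\} \]
on $E_n^*$, and vacuous otherwise, satisfies the inequality in \eqref{eq:valid} for all $\theta$ and $\alpha$.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $S\preceq I$ on $C$. Fix a compact neighborhood $C'\subset\TT$ of $C$, and put $T_n(\theta)=2nq(\hat\theta,\theta)$ and $\lambda=1-3\eps$. Constants below do not depend on $n$, $\theta$ or $t$. Let $E_n$ be the event that $\hat\theta$ exists, lies in $C$, and satisfies
\begin{gather}
\ell_n(\hat\theta)-\ell_n(\theta)\ge(1-\eps)T_n(\theta)/2\quad\text{for all }\theta\in\TT,\label{eq:E1}\\
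(1-\eps)nI_{\hat\theta}\preceq-\ddot\ell_n(\theta)\preceq(1+\eps)nI_{\hat\theta}\quad\text{for }|\theta-\hat\theta|\le n^{-1/4}.\label{eq:E2}
\end{gather}

{\em Step 1: $\prob_\Theta(E_n)\to1$ uniformly on $C_0$.} All limits in this step are uniform on $C_0$. Condition 3 shows that $\hat\theta$ exists with probability tending to one and is consistent. By Conditions 1 and 2, there is a $\delta>0$ such that, with probability tending to one, the matrix inequalities in \eqref{eq:E2} hold for all $|\theta-\Theta|\le\delta$. This gives \eqref{eq:E2}. Taylor's formula and $S\preceq I$ then give \eqref{eq:E1} for $|\theta-\Theta|\le\delta$. Uniformly over the remaining $\theta$, Condition 3 and \eqref{eq:bound} give
\[ \ell_n(\hat\theta)-\ell_n(\theta)\ge\ell_n(\Theta)-\ell_n(\theta)\ge\{1-o_\prob(1)\}\,nq(\Theta,\theta), \]
and $q(\hat\theta,\theta)/q(\Theta,\theta)\to1$ by consistency and the continuity of $S$.

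{\em Step 2: small levels.} For all large $n$, all $\theta\in\TT$ and all $t>0$, we claim that
\begin{equation}
\label{eq:tail}
\prob_\theta\{E_n,\ T_n(\theta)\ge t\}\le Ae^{-(1-2\eps)t/2}.
\end{equation}
On $E_n$, \eqref{eq:E2} gives $L_n(\hat\theta)\le A_1n^{d/2}\int_{|\vartheta-\hat\theta|\le n^{-1/2}}L_n(\vartheta)\,d\vartheta$. For $\vartheta$ in this ball, we have $\vartheta\in C'$ and
\[ \eps T_n(\theta)/2\ge cn\min\{1,|\theta-\vartheta|^2\}-1 \]
for a small constant $c>0$. So, on the event in \eqref{eq:tail}, \eqref{eq:E1} yields
\[ L_n(\theta)\le A_2\,e^{-(1-2\eps)t/2}\,n^{d/2}\int_{C'}e^{-cn\min\{1,|\theta-\vartheta|^2\}}L_n(\vartheta)\,d\vartheta. \]
Integrate over the sample space. Each $L_n(\vartheta)$ integrates to one, and the remaining integral over $\vartheta$ is $O(n^{-d/2})$ uniformly in $\theta$. This proves \eqref{eq:tail}. Since $\lambda<1-2\eps$, there is a $t_0$ such that
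\begin{equation}
\label{eq:goal}
\prob_\theta\{E_n,\ T_n(\theta)\ge t\}\le G_d(\lambda t)
\end{equation}
for all $\theta$, all $t\ge t_0$ and all large $n$.

{\em Step 3: moderate levels.} Fix $t'>t_0$. On $E_n\cap\{T_n(\theta)\le t'\}$, for large $n$, we have $|\theta-\hat\theta|=O(n^{-1/2})$ and $\theta\in C'$. By \eqref{eq:E2}, $\dot\ell_n(\theta)=H(\hat\theta-\theta)$ for a symmetric $H\succeq(1-\eps)nI_{\hat\theta}$. The Cauchy--Schwarz inequality and $S\preceq I$ give
\[ n^{-1}\|\dot\ell_n(\theta)\|^2_{I_{\hat\theta}^{-1}}\ge(1-\eps)^2\,n\|\hat\theta-\theta\|^2_{I_{\hat\theta}}\ge(1-\eps)^2T_n(\theta). \]
By continuity of $I$, the score statistic $n^{-1}\|\dot\ell_n(\theta)\|^2_{I_\theta^{-1}}$ is therefore at least $(1-2\eps)T_n(\theta)$ for large $n$. Under $\prob_\theta$ it converges in law to $\chi^2_d$, uniformly on $C'$, by Lyapunov's theorem. Together with \eqref{eq:tail}, this gives
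\[ \prob_\theta\{E_n,\ T_n(\theta)\ge t\}\le G_d\{(1-2\eps)t\}+Ae^{-(1-2\eps)t'/2}+o(1), \]
uniformly in $\theta\in\TT$ and $t\le t_0$. For any $0<t_1<t_0$, the difference $G_d(\lambda t)-G_d\{(1-2\eps)t\}$ is bounded away from zero on $[t_1,t_0]$. Taking $t'$ and then $n$ large proves \eqref{eq:goal} for all $t\ge t_1$.

{\em Step 4: levels near one.} Choose a set $B$ with $0<\prob_\theta(B)<1$. This holds for all $\theta$ if it holds for one, and $\prob_\theta(B)$ is continuous in $\theta$. So, for a large fixed $k$, the event $F=\{X_1,\ldots,X_k\in B\}$ satisfies $\beta\le\prob_\theta(F)\le\eps$ on $C'$, for some $\beta>0$. Put $E_n^*=E_n\setminus F$.

For $\theta\in C'$, we have $\prob_\theta(E_n^*)\le1-\beta$. For $\theta\notin C'$, $T_n(\theta)$ is at least a positive constant times $n$ on $E_n$, so \eqref{eq:tail} gives the same inequality for large $n$. Choose $t_1$ so small that $G_d(\lambda t_1)\ge1-\beta$. Then \eqref{eq:goal} holds, with $E_n^*$ in place of $E_n$, for every $t>0$. This is the inequality in \eqref{eq:valid} at $\alpha=G_d(\lambda t)$, and the levels 0 and 1 are trivial. The bound on $\prob_\Theta(E_n^*)$ follows from Step 1. \qed
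\end{proof}

To prove (b), take $\eps_j\downarrow0$ and compact sets $C_j$ that exhaust $\TT$, each in the interior of the next. Choose increasing $n_j$ such that the lemma applies to $(C_0,C,\eps)=(C_j,C_{j+1},\eps_j)$ for all $n\ge n_j$. Use that contour for $n_j\le n<n_{j+1}$, and the vacuous contour for $n<n_1$. The resulting IM is valid, and $\prob_\Theta(E_n^*)\to1$ for every $\Theta$. On $E_n^*$, take $m_n=\hat\theta$ and $Q_n=(1-3\eps_j)nS_{\hat\theta}$; elsewhere, take a fixed center and $Q_n=0$. The contour differs from $\gamma_{m_n,Q_n}$ by at most
\[ G_d\{2(1-3\eps_j)nr\}=e^{-n\{r+o(1)\}} \]
if $r<\infty$, and the two are equal if $r=\infty$.

For (c), \eqref{eq:taylor} and Condition 3 provide $r_j>0$ such that $S=(1-\eps_j)I$ and $r=r_j$ satisfy \eqref{eq:bound} for $\Theta\in C_{j+1}$. Use this pair at stage $j$. Since $\delta_n=e^{-o(n)}$, we can enlarge $n_j$ so that $G_d\{2(1-3\eps_j)nr_j\}\le\delta_n$ for all $n\ge n_j$. \qed

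\section{Proof of Theorem~\ref{thm:scalar}}

Let $\mu(\theta)$ and $\eta(\theta)$ be the mean and natural parameters. We may assume that they are increasing in $\theta$. Then $\mu'=V\eta'$, $I=\mu'\eta'$, and
\[ \partial_\theta K(\Theta,\theta)=\{\mu(\theta)-\mu(\Theta)\}\,\eta'(\theta). \]

Assume (i). By Theorem~\ref{thm:main}(a), $K(\Theta,\theta)-\frac12I_\Theta(\theta-\Theta)^2$ is nonnegative near $\theta=\Theta$. It vanishes there to second order, so its third derivative is zero and its fourth is nonnegative. The third derivative is $\mu''\eta'+2\mu'\eta''$. Hence $\mu'(\eta')^2=V(\eta')^3$ is constant, and after rescaling $\theta$,
\begin{equation}
\label{eq:ansc}
\eta'=f,\qquad\mu'=f^{-2},\qquad I=1/f,\qquad\text{where }f(\theta)=V\{\mu(\theta)\}^{-1/3}.
\end{equation}
This is Anscombe's scale. The fourth derivative is
\[ \mu'''\eta'+3\mu''\eta''+3\mu'\eta'''=f''/f^2, \]
so $f$ is convex. Since $f'=-dV^{1/3}/d\mu$, convexity of $f$ in $\theta$ is equivalent to (iii).

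Conversely, assume (iii) and use the scale \eqref{eq:ansc}. The convex function $f$ lies below its chords. Replacing $f$ by its chord in the integral gives
\[ \int_a^bf^{-2}\ge\frac{b-a}{f(a)f(b)},\qquad a<b. \]
Thus $\partial_\theta K(\Theta,\theta)=f(\theta)\int_\Theta^\theta f^{-2}$ has the sign of $\theta-\Theta$ and absolute value at least $I_\Theta|\theta-\Theta|$. Integration gives \eqref{eq:bound} with $S=I$ and $r=\infty$, and Theorem~\ref{thm:main}(b) gives (ii). Finally, (ii) implies (i) by definition. \qed

\section{Proof of Theorem~\ref{thm:normal}}

Attainment was shown in Example~\ref{ex:normal}. For the bounds, write $y=(\mu,\sigma)$ and $z=(\mu',\sigma')$ for points of the upper half-plane. Let $\phi$ be the parametrization, translated so that $\phi(0,1)=0$, and let $I_y$ be the Fisher information for $\phi$ at $y$. Suppose that $\kappa=\kappa(S)>0$. By Theorem~\ref{thm:main}(a),
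\begin{equation}
\label{eq:chart}
\kappa\,\|\phi(z)-\phi(y)\|^2_{I_y}\le2K(y,z)\quad\text{for all }y,z.
\end{equation}
Below, $A$ and $c$ denote positive constants that may change from line to line. In both parts, with $p=2$ in part (a), the assumptions on $f$ give
\begin{equation}
\label{eq:Kls}
K(y,z)\le\log(\sigma'/\sigma)+A\bigl\{1+(\sigma^p+|\mu-\mu'|^p)/(\sigma')^p\bigr\}.
\end{equation}
Let $\mathcal B=[0,1]\times(0,1]$. Taking $y=(0,1)$ in \eqref{eq:chart} shows that
\begin{equation}
\label{eq:growth}
|\phi(\mu,\sigma)|\le A\sigma^{-p/2}\quad\text{on }\mathcal B.
\end{equation}

{\em Step 1: $\phi$ must grow almost like $1/\sigma$.} Put $\Lambda(h)=1+\log(1/h)$ and $R_h=[0,1]\times[h,2h]$. We claim that
\begin{equation}
\label{eq:area}
\frac1h\int_{R_h}\sigma\,|\phi(\mu,\sigma)|\,d\mu\,d\sigma\ge\frac{c}{\Lambda(h)},\qquad0<h\le\tfrac12.
\end{equation}
The image under $\phi$ of a fixed compact neighborhood of $(0,1)$ contains a disc centered at 0. For $y\in\mathcal B$, \eqref{eq:chart} and \eqref{eq:Kls} show that this disc lies in the ellipse
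\[ \{v:\|v-\phi(y)\|^2_{I_y}\le A\Lambda(\sigma)\}. \]
The ellipse is convex and contains $\phi(y)$. So it contains a triangle with apex $\phi(y)$ and a diameter of the disc as its base, of area $c|\phi(y)|$. The Fisher information for $(\mu,\sigma)$ is $\sigma^{-2}$ times a constant matrix, so the area of the ellipse is a constant times $\Lambda(\sigma)\sigma^2|\det D\phi(y)|$. Therefore
\[ |\det D\phi(y)|\ge\frac{c\,|\phi(y)|}{\sigma^2\Lambda(\sigma)}. \]
Let $R'=\{y\in R_h:0<|\phi(y)|\le\rho\}$. As $\phi$ is injective,
\[ 2\pi\rho\ge\int_{\phi(R')}\frac{dv}{|v|}=\int_{R'}\frac{|\det D\phi|}{|\phi|}\ge\frac{c\operatorname{area}(R')}{h^2\Lambda(h)}. \]
If $\rho$ is a small enough constant multiple of $1/\{h\Lambda(h)\}$, then $R'$ occupies at most half of $R_h$. This proves \eqref{eq:area}.

For $p<2$, \eqref{eq:growth} contradicts \eqref{eq:area} as $h\to0$, which proves (b). From now on the model is normal, and we suppose that $\kappa>1/2$.

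{\em Step 2: a contraction on every scale.} Let $u$ be either coordinate of $\phi$, and let $W=\sigma u$. By \eqref{eq:growth}, $W$ is bounded on $\mathcal B$. Take gradients and their lengths in the Fisher metric $(d\mu^2+2\,d\sigma^2)/\sigma^2$, so that $|\nabla\log\sigma|=2^{-1/2}$. The Cauchy--Schwarz inequality and \eqref{eq:chart} give
\begin{equation}
\label{eq:scalaru}
\kappa\{u(z)-u(y)\}^2\le2K(y,z)\,|\nabla u(y)|^2,
\end{equation}
where now
\[ 2K(y,z)=2\log(\sigma'/\sigma)+\{\sigma^2+(\mu-\mu')^2\}/(\sigma')^2-1. \]
Since $\kappa>1/2$, we can fix $\eps\in(0,1)$ such that
\[ \lambda:=\eps+\{(1+\eps^2)/\kappa\}^{1/2}\,(2^{-1/2}+\eps)<1. \]
A {\em box of side $h$} is a set $B=[a,a+h]\times(0,h]\subseteq\mathcal B$. For an integer $N$, its {\em children} are the $N$ boxes of side $h/N$ obtained by dividing its base equally. We claim that, for some $N$ depending only on $\eps$, every box $B$ has a child on which $|W|\le\lambda M$, where $M=\sup_B|W|$.

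The metric is invariant under horizontal translations and dilations. So $B$ contains a closed Fisher ball of radius $2/\eps$ on which $\sigma\ge c_1h$, with $c_1>0$ depending only on $\eps$. Some point $y$ of this ball has $|\nabla W(y)|\le\eps M$. Otherwise, following the gradient from the center at unit speed for time $2/\eps$ would increase $W$ by more than $2M$. At this point,
\[ \sigma|\nabla u(y)|=|\nabla W-W\,\nabla\log\sigma|\le(2^{-1/2}+\eps)M. \]
If $|\mu'-\mu|\le\eps\sigma$ and $\sigma'\le\eps\sigma$, then $2K(y,z)\le(1+\eps^2)(\sigma/\sigma')^2$. For such $z$, \eqref{eq:scalaru} gives
\[ |W(z)|\le\sigma'|u(y)|+\{(1+\eps^2)/\kappa\}^{1/2}\,\sigma|\nabla u(y)|\le\lambda M. \]
If $N\ge1/(\eps c_1)$, a child whose base contains $\mu$ consists entirely of such points $z$. This proves the claim.

{\em Step 3: the contradiction.} Let $s_k$ be the average of $\sup|W|$ over the $N^k$ descendants of $\mathcal B$ of side $N^{-k}$. By Step 2,
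\[ s_{k+1}\le\{1-(1-\lambda)/N\}\,s_k. \]
For $2h=N^{-k}$, these boxes cover $R_h$, and $h^{-1}\int_{R_h}|W|\le s_k$. Applying this to both coordinates of $\phi$ shows that the left side of \eqref{eq:area} decays geometrically in $k$. The right side is of order $1/k$, a contradiction. Hence $\kappa\le1/2$. \qed

\section{Proof of Theorem~\ref{thm:logit}}

If $J=2$, the model is a product of two binomial families with unrelated parameters. Put each on Anscombe's scale and add the two inequalities from the proof of Theorem~\ref{thm:scalar}. Theorem~\ref{thm:main}(b) then applies.

Let $J\ge3$, and suppose that a smooth parametrization $\theta$ admits a valid, efficient IM with a positive exponent. By Theorem~\ref{thm:main}(a),
\begin{equation}
\label{eq:cubic}
\frac{d^3}{dt^3}K(\Theta,\Theta+tv)\Big|_{t=0}=0\quad\text{for all $\Theta$ and $v$}.
\end{equation}
We show that this overdetermined system has no solution near $\eta=0$. The notation below is local to this proof.

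{\em Step 1: invariant form.} Put $\xi_j=\eta_1+\eta_2u_j$ and $h(\xi)=\log(1+e^\xi)$. The cumulant function is $\psi(\eta)=\sum_jw_jh(\xi_j)$. Let $g=\psi''$ be the Fisher metric, $\nabla$ its Levi-Civita connection, and $T=\psi'''$. Define the symmetric, vector-valued bilinear form $P_0$ by
\[ g(P_0(v_1,v_2),v_3)=-T(v_1,v_2,v_3)/6. \]
The Christoffel symbols of $g$ in the coordinates $\eta$ are $T/2$, so the flat connection of those coordinates is $\nabla+3P_0$. (The connection $\nabla+P_0$ is the $1/3$-connection of \citealp{amari}.) Write the flat connection of the coordinates $\theta$ as $\nabla+P$, with $P$ symmetric.

Along a straight line in $\theta$ with velocity $v$, we have $\eta''=(3P_0-P)(v,v)$. The derivative in \eqref{eq:cubic} is $T(v,v,v)+3g(\eta'',v)$. So \eqref{eq:cubic} says that
\begin{equation}
\label{eq:PP0}
g(P(v,v),v)=g(P_0(v,v),v)\quad\text{for all }v.
\end{equation}

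{\em Step 2: complex notation.} Use a local orthonormal frame to identify tangent vectors with complex numbers, and let $\omega$ be the complex coframe. Then $\nabla v=dv+i\rho v$ for a real 1-form $\rho$, and $i\,d\rho=k\,\omega\wedge\bar\omega$ for a real function $k$. A quantity $f$ has weight $j$ if it is multiplied by $e^{ij\chi}$ when a change of frame multiplies vectors by $e^{i\chi}$. Define its covariant derivatives by
\[ df+ij\rho f=\partial f\,\omega+\dbar f\,\bar\omega. \]
They obey the product rule and $\overline{\partial f}=\dbar\bar f$. For weight one,
\begin{equation}
\label{eq:comm}
\partial\dbar f-\dbar\partial f=kf.
\end{equation}

Every symmetric, vector-valued bilinear form can be written as
\[ P(v_1,v_2)=Av_1v_2+B(v_1\bar v_2+\bar v_1v_2)+C\bar v_1\bar v_2, \]
with coefficients $(A,B,C)$ of weights $(-1,1,3)$. Then
\begin{equation}
\label{eq:cubform}
g(P(v,v),v)=\operatorname{Re}\{(A+2\bar B)|v|^2v+\bar Cv^3\}.
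\end{equation}
The connection $\nabla+P$ acts by $v\mapsto dv+\zeta_1v+\zeta_2\bar v$, where $\zeta_1=i\rho+A\omega+B\bar\omega$ and $\zeta_2=B\omega+C\bar\omega$. It is flat if and only if
\[ d\zeta_1+\zeta_2\wedge\bar\zeta_2=0\quad\text{and}\quad d\zeta_2+(\zeta_1-\bar\zeta_1)\wedge\zeta_2=0. \]
In terms of the coefficients, these equations are
\begin{equation}
\label{eq:flat}
\begin{aligned}
k+\partial B-\dbar A+|B|^2-|C|^2&=0,\\
\partial C-\dbar B+(A-\bar B)C-(B-\bar A)B&=0.
\end{aligned}
\end{equation}

Let $V_j$ be the gradient of $\xi_j$, so that $d\xi_j(v)=\operatorname{Re}(\bar V_jv)$. The coefficients of $P_0$ are $(\bar B_0,B_0,C_0)$, where
\begin{equation}
\label{eq:B0}
B_0=-\tfrac1{24}\sum_jw_jh'''(\xi_j)|V_j|^2V_j,\qquad C_0=-\tfrac1{24}\sum_jw_jh'''(\xi_j)V_j^3.
\end{equation}
Put $m_0=\partial B_0$, $m_2=\dbar B_0$ and $m_4=\dbar C_0$. Applying \eqref{eq:flat} to $3P_0$ shows that
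\[ m_0\text{ is real},\qquad\partial C_0=m_2,\qquad k=9(|C_0|^2-|B_0|^2). \]

{\em Step 3: the integrability condition.} By \eqref{eq:PP0} and \eqref{eq:cubform}, the coefficients of $P$ are $(\bar B_0-2\bar b,\,B_0+b,\,C_0)$ for some $b$ of weight one. The first equation in \eqref{eq:flat} shows that $\partial b+2\overline{\partial b}$ is real, so $\partial b$ is real. The two equations then become
\begin{align*}
\partial b=p&:=-\tfrac13\bigl\{|b|^2+b\bar B_0+\bar bB_0+8(|C_0|^2-|B_0|^2)\bigr\},\\
\dbar b=q&:=-3\,(b^2+bB_0+\bar bC_0).
\end{align*}
Put $Z=m_4\bar C_0+\bar m_2C_0-m_2\bar B_0-m_0B_0$. Since $\partial\bar b=\bar q$ and $\dbar\bar b=p$,
\begin{align*}
\partial q&=-3\,(2bp+pB_0+m_0b+\bar qC_0+m_2\bar b),\\
\dbar p&=-\tfrac13\,(q\bar b+bp+q\bar B_0+m_0b+pB_0+m_2\bar b+8Z).
\end{align*}
By \eqref{eq:comm}, $\partial q-\dbar p-kb=0$. Multiplying by $-3/8$ and substituting for $p$ and $q$ gives
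\begin{equation}
\label{eq:integ}
-\tfrac13|b|^2b+m_0b+m_2\bar b-\tfrac13b^2\bar B_0-\tfrac23|b|^2B_0-3\bar b^2C_0-Z+\mathcal R=0,
\end{equation}
where every term of $\mathcal R$ has at least two factors from among $B_0$, $C_0$ and their conjugates.

{\em Step 4: evaluation at $\eta=0$.} The function $h'''$ is odd, and $h''''(0)=-1/8$. So, at $\eta=0$, the quantities $B_0$, $C_0$, $\mathcal R$ and $\partial\mathcal R$ vanish. In the coordinates $\eta$, the components of $\nabla T$ are even functions and the Christoffel symbols vanish at 0. Hence the first covariant derivatives of $m_0$, $m_2$ and $m_4$ also vanish there. Using $\partial\xi_j=\bar V_j/2$ and $\dbar\xi_j=V_j/2$ in \eqref{eq:B0}, we get
\[ (m_0,m_2,m_4)=\tfrac1{384}\sum_jw_j\bigl(|V_j|^4,\ |V_j|^2V_j^2,\ V_j^4\bigr)\quad\text{at }\eta=0. \]
Thus $|m_2|\le m_0$ and $|m_4|\le m_0$. Equality in the second inequality would make every two of the $V_j$ parallel or orthogonal. Distinct doses give nonparallel $V_j$, and three nonzero vectors in the plane cannot be mutually orthogonal. Therefore $|m_4|<m_0$.

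Evaluate \eqref{eq:integ} at 0 and multiply by $\bar b$ to get
\begin{equation}
\label{eq:first}
m_2\bar b^2=\tfrac13|b|^4-m_0|b|^2.
\end{equation}
In particular, $m_2\bar b^2$ is real and $|b|^2\le6m_0$. Next apply $\partial$ to \eqref{eq:integ} and evaluate at 0. There $\partial b=-|b|^2/3$, $\partial\bar b=-3\bar b^2$ and $\partial Z=|m_4|^2-m_0^2$, so
\[ \tfrac{11}9|b|^4-m_0|b|^2-6m_2\bar b^2-\tfrac13\bar m_2b^2+m_0^2-|m_4|^2=0. \]
By \eqref{eq:first}, this reduces to
\[ \tfrac89|b|^2\,(6m_0-|b|^2)+(m_0^2-|m_4|^2)=0. \]
The first term is nonnegative and the second is positive, a contradiction. \qed

\end{document}
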